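# Verification of Bounded Data-Centric Dynamic Systems by Restriction to a Finite Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

A data-centric dynamic system (DCDS) updates a relational database through actions that may call external services, and it usually has infinitely many states. Bagheri Hariri, Calvanese, De Giacomo, Deutsch and Montali proved that model checking is decidable in two cases: for a fragment of first-order μ-calculus on run-bounded DCDSs with deterministic services, and for a smaller fragment on state-bounded DCDSs with nondeterministic services. We give one short proof of both results. We let the services return values only from a finite set, which we enlarge until every state leaves enough values unused. An induction on formulas shows that the resulting finite system gives the right answer, because every witness can be renamed into it. The proof uses no bisimulations, games or representations of orbits, and the algorithm is not told the bound. Under the same boundedness assumptions it covers the full first-order μ-calculus, an extension due in essence to Calvanese, De Giacomo, Montali and Patrizi.

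## 1. Introduction

Data-centric dynamic systems (DCDSs) [2] model processes whose behavior depends on the data they store. A DCDS has (i) a *data layer*, which holds a relational database, and (ii) a *process layer*, whose actions rewrite the database and may call external services. A service can return any of infinitely many values, so finite-state model checking does not apply directly.

Verification is undecidable in general. The main result of [2] is that it becomes decidable in two cases:

- for the logic $\mu\mathcal L_A$, when services are deterministic and each run contains boundedly many values [2, Theorem 4.2];
- for the smaller logic $\mu\mathcal L_P$, when services are nondeterministic and each state contains boundedly many values [2, Theorem 5.3].

The original proof develops two notions of bisimulation, each with an invariance theorem. It then constructs prunings that recycle values, and reduces one service semantics to the other. Calvanese et al. [5] later handled the full first-order μ-calculus $\mu\mathcal L$ on bounded generic systems, again through bisimulation. Klin and Łełyk [7] proved a related theorem by computing with orbit-finite sets.

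In this paper we prove both cases, for all of $\mu\mathcal L$, by a more direct argument. We run the DCDS on a finite set of values and regard the result as a *subsystem* of the infinite system. A formula can then be evaluated at the same state, under the same valuation, in both systems, so no correspondence between them has to be maintained. It remains to check that a witness for a quantifier or a modality can be found inside the subsystem. Swapping its outside values with unused inside values does this. A counting test tells us when there are enough unused values, so we need not know the bound.

The idea of moving a witness by an automorphism comes from the Tarski–Vaught test in model theory [9]. Our contribution is the resulting proof, not the decidability statements.

Sections 2 and 3 recall the model and the logic. Section 4 presents the theorem and the algorithm, and Sections 5 and 6 apply them to the two kinds of services. Sections 7–9 contain discussion, related work and conclusions. Complete proofs are in the appendix, and they use no result of [2], [5] or [7].

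## 2. Data-Centric Dynamic Systems

We recall the model of [2], presenting its two service semantics together.

### 2.1 Data Layer

Values come from a countably infinite, effectively listed set $\mathcal C$. The data layer consists of a relational schema, a finite set $\mathcal E$ of first-order constraints, and an initial instance $I_0$ satisfying $\mathcal E$. Instances are finite, and $\mathrm{adom}(I)$ is the set of values occurring in $I$. For a first-order query $Q$, the set $\mathrm{ans}(Q,I)$ consists of the satisfying assignments of its free variables to values in $\mathrm{adom}(I)$.

Let $C_0$ be a finite set containing $\mathrm{adom}(I_0)$ and all constants of the DCDS and of the formula being verified. A *renaming* is a permutation of $\mathcal C$ that fixes $C_0$ pointwise.

We use two standard properties of queries with constants in $C_0$ [1]. For an assignment $v$, it is decidable whether $I\models Qv$. Moreover, queries are *generic*: for every renaming $\pi$,

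$$I\models Qv \iff \pi I\models Q(\pi v).$$

Both properties hold whether the quantifiers inside $Q$ range over $\mathrm{adom}(I)$ or over $\mathcal C$.

### 2.2 Process Layer

The process layer has three finite components.

- A set $\mathcal F$ of *services*, each with an arity. A *call* is a term $f(d_1,\dots,d_r)$ with $f\in\mathcal F$ and $d_i\in\mathcal C$.
- A set of *actions*. An action $\alpha$ has parameters and finitely many effects $q\rightsquigarrow E$. Here $q$ is a query that may mention the parameters, and $E$ is a finite set of facts. The terms of $E$ are constants, parameters, free variables of $q$, and services applied to these.
- A set of *rules* $Q\mapsto\alpha$, where the free variables of $Q$ are the parameters of $\alpha$.

A parameter assignment $\sigma$ is *legal* for $\alpha$ in $I$ if $\sigma\in\mathrm{ans}(Q,I)$ for some rule $Q\mapsto\alpha$. It produces a finite set of facts, which may still contain calls:

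$$\mathrm{do}(I,\alpha\sigma)=\bigcup_{q\rightsquigarrow E\text{ in }\alpha}\ \ \bigcup_{\eta\in\mathrm{ans}(q\sigma,I)}E\sigma\eta .$$

### 2.3 Semantics via Transition System

A *state* is a pair $s=(I,M)$, where $I=\mathrm{db}(s)$ is an instance and $M$ is a finite partial map from calls to values. The initial state is $s_0=(I_0,\emptyset)$. We write $\mathrm{val}(s)$ for the set consisting of $C_0$ and all values occurring in $I$ or $M$, including arguments of calls.

To take a step from $(I,M)$, choose an action $\alpha$, a legal $\sigma$, and an *evaluation* $\theta$. The evaluation maps the calls occurring in $\mathrm{do}(I,\alpha\sigma)$ to values, and agrees with $M$ wherever both are defined. Replacing each call by its value gives an instance $I'$. If $I'$ satisfies $\mathcal E$, there is a transition $(I,M)\Rightarrow(I',M')$, where

$$M'=M\cup\theta\ \text{ for deterministic services},\qquad M'=\emptyset\ \text{ for nondeterministic services}.$$

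The *concrete transition system* $\Upsilon$ consists of the set $\Sigma$ of states reachable from $s_0$, with these transitions.

Let $c(n)=\sum_{f\in\mathcal F}n^{\mathrm{arity}(f)}$ be the number of calls with arguments in a given set of $n$ values.

**Lemma 2.1.** *Suppose that $s\Rightarrow t$ by the evaluation $\theta$, and let $n=|\mathrm{val}(s)|$. Then:*

*(a) $\mathrm{im}\,\theta\subseteq\mathrm{adom}(\mathrm{db}(t))$ and $\mathrm{val}(t)\subseteq\mathrm{val}(s)\cup\mathrm{im}\,\theta$;*

*(b) $|\mathrm{val}(s)\cup\mathrm{val}(t)|\le n+c(n)$;*

*(c) $\pi s\Rightarrow\pi t$ for every renaming $\pi$.*

## 3. Verification

The formulas of $\mu\mathcal L$ are

$$\Phi::=Q\mid\neg\Phi\mid\Phi\wedge\Phi\mid\exists x.\Phi\mid\langle-\rangle\Phi\mid Z\mid\mu Z.\Phi ,$$

where $Q$ is a possibly open query. In $\mu Z.\Phi$, each free occurrence of $Z$ in $\Phi$ must lie under an even number of negations.

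Let $v$ be a partial map from individual variables to values, and $V$ a partial map from predicate variables to subsets of $\Sigma$, each defined on the relevant free variables. The meaning of a formula is the following set of states:

$$\begin{aligned}
[\![Q]\!]_{v,V}&=\{s\in\Sigma:\mathrm{db}(s)\models Qv\},\\
[\![Z]\!]_{v,V}&=V(Z),\\
[\![\neg\Psi]\!]_{v,V}&=\Sigma\setminus[\![\Psi]\!]_{v,V},\\
[\![\Psi_1\wedge\Psi_2]\!]_{v,V}&=[\![\Psi_1]\!]_{v,V}\cap[\![\Psi_2]\!]_{v,V},\\
[\![\exists x.\Psi]\!]_{v,V}&=\textstyle\bigcup_{d\in\mathcal C}[\![\Psi]\!]_{v[x/d],V},\\
[\![\langle-\rangle\Psi]\!]_{v,V}&=\{s\in\Sigma: s\Rightarrow t\text{ for some }t\in[\![\Psi]\!]_{v,V}\},\\
[\![\mu Z.\Psi]\!]_{v,V}&=\textstyle\bigcap\{S\subseteq\Sigma:[\![\Psi]\!]_{v,V[Z/S]}\subseteq S\}.
\end{aligned}$$

The last set is the least fixpoint of a monotone operator, so it is reached by transfinite iteration from $\emptyset$. For closed $\Phi$, we write $\Upsilon\models\Phi$ if $s_0\in[\![\Phi]\!]$. The *rank* $\mathrm{rk}(\Phi)$ is the nesting depth of $\exists$ in $\Phi$, not counting quantifiers inside queries.

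The logic $\mu\mathcal L_A$ guards each quantifier by the query "$x$ is in the current active domain". The logic $\mu\mathcal L_P$ also places such guards under modalities. All we need is that $\mu\mathcal L_P\subseteq\mu\mathcal L_A\subseteq\mu\mathcal L$.

## 4. Bounded Systems

Call a DCDS *bounded* if there is a number $b$ with $|\mathrm{val}(s)|\le b$ for all $s\in\Sigma$.

**Theorem 4.1.** *There is an algorithm that, given a bounded DCDS under either service semantics and a closed $\mu\mathcal L$ formula $\Phi$, decides whether $\Upsilon\models\Phi$. It does not receive the bound as input. It reduces the question to model checking of propositional μ-calculus on a finite transition system.*

### 4.1 Abstract Transition System

Let $D$ be a finite set with $C_0\subseteq D\subseteq\mathcal C$. Let $\Sigma_D$ be the set of states reachable from $s_0$ through states whose values all lie in $D$. The system $\Upsilon_D$ has these states and all transitions of $\Upsilon$ between them.

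Its semantics $[\![\cdot]\!]^D$ is defined as in Section 3, with $\Sigma_D$ in place of $\Sigma$ and with $d$ ranging over $D$ in the clause for $\exists$. A query has the same truth value at a state in both systems.

We call $D$ *$k$-ample* if

$$|\mathrm{val}(s)|+c(|\mathrm{val}(s)|)+k\le|D|\qquad\text{for every }s\in\Sigma_D .$$

The three summands make room for the current state, the results of one step, and the quantified values. The condition refers only to the finite system.

**Theorem 4.2.** *If $D$ is $k$-ample, then $\Upsilon$ and $\Upsilon_D$ satisfy the same closed $\mu\mathcal L$ formulas of rank at most $k$ with constants in $C_0$.*

This gives the algorithm for Theorem 4.1:

1. Set $D:=C_0$.
2. Build $\Upsilon_D$. If $D$ is not $\mathrm{rk}(\Phi)$-ample, add a new value to $D$ and repeat this step.
3. Check $\Phi$ on $\Upsilon_D$.

**Example 4.1.** Following an example of [2], take $I_0=\{R(a)\}$, a nondeterministic service $f$, and one always enabled action with effects $R(x)\rightsquigarrow\{P(f(x))\}$ and $P(x)\rightsquigarrow\{R(x)\}$. The reachable databases are $\{R(d)\}$ and $\{P(d)\}$ for $d\in\mathcal C$. With $C_0=\{a\}$, each state has at most two values, so any $D$ of size $4+k$ is $k$-ample.

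The dependence on $k$ is necessary, as in [2, Theorem 4.5]. The formula saying that $k$ distinct values each occur in $P$ in some successor holds in $\Upsilon$, but fails in $\Upsilon_D$ when $|D|<k$.

## 5. Deterministic Services

A DCDS is *run-bounded* if there is a number $b$ such that, on every run from $s_0$, the databases together contain fewer than $b$ values. The map $M$ only records values seen on the run, so such a system is bounded.

**Theorem 5.1.** *Verification of $\mu\mathcal L$, and hence of $\mu\mathcal L_A$, is decidable for run-bounded DCDSs with deterministic services. It reduces to finite-state model checking of propositional μ-calculus.*

This contains [2, Theorems 4.2 and 4.4].

The authors of [2] also obtain a finite system bisimilar to $\Upsilon$. We do not need this for decidability, but the same construction provides it. Consider a set of triples $(s,h,s')$, where $s$ and $s'$ are states of two systems and $h$ is a partial bijection of values that restricts to an isomorphism from $\mathrm{db}(s)$ to $\mathrm{db}(s')$. The set is a *history-preserving bisimulation* if, for each of its triples, every transition $s\Rightarrow t$ is matched by some $s'\Rightarrow t'$, and conversely, with $(t,h',t')$ in the set for some $h'$ extending $h$. Two systems are *bisimilar* if such a set relates their initial states.

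**Theorem 5.2.** *From a run-bounded DCDS with deterministic services, one can compute a finite subsystem of $\Upsilon$ that is history-preserving bisimilar to $\Upsilon$.*

This contains [2, Theorem 4.3].

## 6. Nondeterministic Services

A DCDS is *state-bounded* if there is a number $b$ with $|\mathrm{adom}(\mathrm{db}(s))|<b$ for all $s\in\Sigma$. A single run may still contain infinitely many values.

**Theorem 6.1.** *Verification of $\mu\mathcal L$, and hence of $\mu\mathcal L_P$, is decidable for state-bounded DCDSs with nondeterministic services. It reduces to finite-state model checking of propositional μ-calculus.*

This contains [2, Theorem 5.3]. It contradicts [2, Theorem 5.2], which asserts that $\mu\mathcal L_A$ is undecidable on these systems. The argument given there concerns a linear-time logic with quantification across states, and assumes that this logic can be translated into $\mu\mathcal L_A$. Calvanese et al. [5] have already shown that first-order LTL is not captured even by $\mu\mathcal L$.

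A *persistence-preserving bisimulation* differs from a history-preserving one in two ways. The domain of $h$ is exactly $\mathrm{adom}(\mathrm{db}(s))$, and $h'$ need only agree with $h$ on values present in both $\mathrm{db}(s)$ and $\mathrm{db}(t)$.

**Theorem 6.2.** *From a state-bounded DCDS with nondeterministic services, one can compute a finite subsystem of $\Upsilon$ that is persistence-preserving bisimilar to $\Upsilon$.*

This takes the place of [2, Theorem 5.4], which obtains such a subsystem by a recycling algorithm.

## 7. Discussion

**Unknown bounds.** Boundedness is used only to show that step 2 terminates. Whenever the algorithm halts, its answer is correct, even if nothing was known about the input beforehand.

**Known bounds.** The proof uses ampleness only to fit two consecutive states and $k$ further values into $D$. If $|\mathrm{val}(s)|\le b$ for all $s\in\Sigma$, then any $D\supseteq C_0$ of size $2b+k$ therefore suffices for formulas of rank at most $k$.

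**Mixed semantics.** If only some services are deterministic, let $M'$ keep the entries for those services. Lemma 2.1 is unaffected, so Theorem 4.1 also holds for bounded systems of this kind.

## 8. Related Work

**Abstraction through bisimulation.** The closest work is by Calvanese, De Giacomo, Montali and Patrizi [5]. They show that the bisimulations for $\mu\mathcal L_P$, $\mu\mathcal L_A$ and $\mu\mathcal L$ coincide on generic systems, and that state-bounded generic systems have finite abstractions for $\mu\mathcal L$. Belardinelli, Lomuscio and Patrizi [4] had obtained finite abstractions of bounded systems for a first-order temporal-epistemic logic. De Giacomo, Lespérance and Patrizi [6] treat $\mu\mathcal L_P$ for bounded action theories, and show how to check a proposed bound.

We take from this line of work the use of genericity, and of a finite domain large enough for two states and the variables of the formula. These proofs first establish a bisimulation and then transport formulas and assignments along it. Our induction compares each state with itself, which removes the first stage and the bookkeeping of bijections in the second.

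**Sets with atoms.** Klin and Łełyk [7] decide a μ-calculus with atoms on orbit-finite models by computing fixpoints on representations of infinite sets. Bandukara and Tzevelekos [3] treat a logic with freshness through parity games modulo renaming. Lemma B.1 below is the equivariance principle familiar from that literature.

To apply those algorithms to a DCDS, one must compute a finite presentation of its reachable part, translate the formula, and develop the operations on orbits or the game semantics. Here infinite sets of states appear only in the correctness proof, and the algorithm is an ordinary finite-state computation.

**Data independence and model theory.** Replacing a large data type by a small one goes back to Wolper [10]. Lazić and Nowak [8] give a general semantic treatment. Lemma B.3 adapts the automorphism form of the Tarski–Vaught test [9] to modalities and fixpoints, with a budget on the number of parameters.

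## 9. Conclusions

The table summarizes the results proved here.

| Services | Assumption | Decidable logics | Computable finite subsystem |
|---|---|---|---|
| deterministic | run-bounded | $\mu\mathcal L$, $\mu\mathcal L_A$, $\mu\mathcal L_P$ | history-preserving bisimilar |
| nondeterministic | state-bounded | $\mu\mathcal L$, $\mu\mathcal L_A$, $\mu\mathcal L_P$ | persistence-preserving bisimilar |

Both rows follow from the fact that renamings preserve transitions, together with a count of unused values. We have not revisited the acyclicity criteria or the bisimulation invariance theorems of [2], on which these results do not depend.

## References

[1] S. Abiteboul, R. Hull, and V. Vianu. *Foundations of Databases*. Addison-Wesley, 1995.

[2] B. Bagheri Hariri, D. Calvanese, G. De Giacomo, A. Deutsch, and M. Montali. Verification of relational data-centric dynamic systems with external services. arXiv:1203.0024, 2012. Theorem numbers refer to this version.

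[3] M. H. Bandukara and N. Tzevelekos. A logic for fresh labelled transition systems. In *Proc. of CSL*, 2026. arXiv:2506.14538.

[4] F. Belardinelli, A. Lomuscio, and F. Patrizi. Verification of agent-based artifact systems. *J. Artificial Intelligence Research*, 51, 2014. arXiv:1301.2678.

[5] D. Calvanese, G. De Giacomo, M. Montali, and F. Patrizi. First-order μ-calculus over generic transition systems and applications to the situation calculus. *Information and Computation*, 259(3):328–347, 2018.

[6] G. De Giacomo, Y. Lespérance, and F. Patrizi. Bounded situation calculus action theories. *Artificial Intelligence*, 237, 2016. arXiv:1509.02012.

[7] B. Klin and M. Łełyk. Scalar and vectorial μ-calculus with atoms. *Logical Methods in Computer Science*, 15(4), 2019. arXiv:1803.06752.

[8] R. Lazić and D. Nowak. A unifying approach to data-independence. In *Proc. of CONCUR*, 2000.

[9] A. Tarski and R. L. Vaught. Arithmetical extensions of relational systems. *Compositio Mathematica*, 13:81–102, 1957.

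[10] P. Wolper. Expressing interesting properties of programs in propositional temporal logic. In *Proc. of POPL*, 1986.

## Appendix

### A. Data-Centric Dynamic Systems

**Proof of Lemma 2.1.** Let the step from $s=(I,M)$ use $\alpha$, $\sigma$ and $\theta$.

(a) Each call in the domain of $\theta$ occurs in a fact of $\mathrm{do}(I,\alpha\sigma)$, so its result occurs in $\mathrm{db}(t)$. All values in $\mathrm{do}(I,\alpha\sigma)$, including arguments of calls, lie in $\mathrm{adom}(I)\cup C_0$. Hence every value of $t$ is a value of $s$ or a result of $\theta$.

(b) The calls in the domain of $\theta$ have arguments in $\mathrm{val}(s)$, so $|\mathrm{im}\,\theta|\le c(n)$. Apply (a).

(c) By genericity, $\pi\sigma$ is legal in $\pi I$, and $\mathrm{do}(\pi I,\alpha(\pi\sigma))=\pi\,\mathrm{do}(I,\alpha\sigma)$. The evaluation $f(\pi\vec d)\mapsto\pi\theta(f(\vec d))$ agrees with $\pi M$ and produces $\pi t$. The database of $\pi t$ satisfies $\mathcal E$, again by genericity. ∎

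### B. Bounded Systems

Throughout, "fixes a set" means "fixes it pointwise".

**Lemma B.1.** *For every renaming $\pi$, we have $\pi[\![\Phi]\!]_{v,V}=[\![\Phi]\!]_{\pi v,\pi V}$, where $(\pi V)(Z)=\pi(V(Z))$.*

*Proof.* We have $\pi s_0=s_0$. By Lemma 2.1(c), applied to $\pi$ and $\pi^{-1}$, the renaming is a bijection of $\Sigma$ that preserves $\Rightarrow$ in both directions. With genericity, this makes it an automorphism of all the structure used in Section 3, and the claim follows by induction on $\Phi$. In the case of $\exists$, the value $\pi d$ ranges over $\mathcal C$ as $d$ does. In the case of $\mu$, the map $S\mapsto\pi S$ matches the sets intersected on the two sides. ∎

**Lemma B.2.** *Let $D$ be $k$-ample, let $s\in\Sigma_D$, and let $A\subseteq D$ with $|A|\le k$.*

*(a) If $s\Rightarrow t$, then some renaming $\pi$ fixing $\mathrm{val}(s)\cup A$ satisfies $s\Rightarrow\pi t$ and $\pi t\in\Sigma_D$.*

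*(b) If $|A|<k$ and $d\in\mathcal C$, then some renaming $\pi$ fixing $\mathrm{val}(s)\cup A$ satisfies $\pi d\in D$.*

*Proof.* Put $X=\mathrm{val}(s)\cup A$, so that $C_0\subseteq X\subseteq D$. Put $Y=\mathrm{val}(t)$ in case (a) and $Y=\{d\}$ in case (b). By ampleness and Lemma 2.1(b), $|X\cup Y|\le|D|$. Therefore

$$|Y\setminus D|=|(X\cup Y)\setminus D|\le|D\setminus(X\cup Y)|.$$

Let $\pi$ swap the elements of $Y\setminus D$ with distinct elements of $D\setminus(X\cup Y)$ and fix everything else. Then $\pi$ fixes $X$ and maps $Y$ into $D$, which proves (b). In case (a), $s=\pi s\Rightarrow\pi t$ and $\mathrm{val}(\pi t)\subseteq D$, so $\pi t\in\Sigma_D$. ∎

Call a set of states *$A$-invariant* if every renaming that fixes $A$ maps the set onto itself. Write $V_D(Z)=V(Z)\cap\Sigma_D$.

**Lemma B.3.** *Let $D$ be $k$-ample, and let $A\subseteq D$ satisfy $|A|+\mathrm{rk}(\Phi)\le k$. Suppose that $v$ takes values in $A$ and that every $V(Z)$ is $A$-invariant. Then*

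$$[\![\Phi]\!]^D_{v,V_D}=[\![\Phi]\!]_{v,V}\cap\Sigma_D .$$

*Proof.* We use induction on $\Phi$, for all $A$, $v$ and $V$ at once. Note that a renaming fixing $A$ satisfies $\pi v=v$ and $\pi V=V$. The cases of queries, predicate variables, negation and conjunction are immediate.

**Modal operator.** Let $\Phi=\langle-\rangle\Psi$ and $s\in\Sigma_D$. By the induction hypothesis, it suffices to show that if $s$ has a successor $t\in[\![\Psi]\!]_{v,V}$, then it has one in $[\![\Psi]\!]_{v,V}\cap\Sigma_D$. Take $\pi$ from Lemma B.2(a). Then $\pi t$ is a successor of $s$ in $\Sigma_D$, and $\pi t\in[\![\Psi]\!]_{v,V}$ by Lemma B.1.

**Quantification.** Let $\Phi=\exists x.\Psi$, so that $|A|<k$. For each $d\in D$, the induction hypothesis applies to $\Psi$, $A\cup\{d\}$, $v[x/d]$ and $V$, since $A$-invariant sets are also $(A\cup\{d\})$-invariant. It therefore suffices to show that if $s\in\Sigma_D$ lies in $[\![\Psi]\!]_{v[x/d],V}$ for some $d\in\mathcal C$, then it does so for some $d\in D$. Take $\pi$ from Lemma B.2(b). Then $\pi d\in D$, and $s=\pi s\in[\![\Psi]\!]_{v[x/\pi d],V}$ by Lemma B.1.

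**Fixpoint.** Let $\Phi=\mu Z.\Psi$, and put

$$F(S)=[\![\Psi]\!]_{v,V[Z/S]},\qquad G(T)=[\![\Psi]\!]^D_{v,V_D[Z/T]}.$$

If $S$ is $A$-invariant, then $F(S)$ is $A$-invariant by Lemma B.1, and $G(S\cap\Sigma_D)=F(S)\cap\Sigma_D$ by the induction hypothesis. Both $A$-invariance and the relation $T=S\cap\Sigma_D$ are preserved by unions. So when $F$ and $G$ are iterated from $\emptyset$, at every ordinal stage the iterate of $F$ is $A$-invariant, and its intersection with $\Sigma_D$ is the iterate of $G$. At a sufficiently large stage these iterates are the two least fixpoints. ∎

**Proof of Theorem 4.2.** Apply Lemma B.3 with $A$, $v$ and $V$ empty, and note that $s_0\in\Sigma_D$. ∎

**Proof of Theorem 4.1.** There are finitely many states with values in $D$. By Lemma 2.1(a), the successors of such a state that again have values in $D$ are exactly those produced by evaluations into $D$. The actions, legal assignments and evaluations into $D$ are finite in number and can be listed. Hence $\Upsilon_D$ can be built by graph search, and ampleness can be tested.

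Let $k=\mathrm{rk}(\Phi)$ and let $b$ be a bound for the DCDS. Since $\Sigma_D\subseteq\Sigma$, every $D$ with $|D|\ge b+c(b)+k$ is $k$-ample. So step 2 terminates, and by Theorem 4.2 it remains to evaluate $\Phi$ on $\Upsilon_D$.

Replace each $\exists x.\Psi$ by $\bigvee_{d\in D}\Psi[x/d]$, and treat each resulting closed query as a proposition, whose truth at each state is computable. This gives a propositional μ-calculus formula with the same meaning on $\Upsilon_D$. It can be evaluated by finite fixpoint iteration. ∎

### C. Deterministic and Nondeterministic Services

**Proof of Theorems 5.1 and 6.1.** By Theorem 4.1, it suffices to show that both kinds of system are bounded.

With nondeterministic services, $M$ is always empty, so $\mathrm{val}(s)=C_0\cup\mathrm{adom}(\mathrm{db}(s))$. With deterministic services, Lemma 2.1(a) gives, along any run $s_0\Rightarrow\dots\Rightarrow s_n$,

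$$\mathrm{val}(s_n)\subseteq C_0\cup\bigcup_{j\le n}\mathrm{adom}(\mathrm{db}(s_j)).$$

In either case $|\mathrm{val}(s)|\le|C_0|+b$ for all $s\in\Sigma$, where $b$ is the state bound or the run bound, respectively. ∎

This completes the proof of decidability. The remaining argument concerns only bisimilarity.

**Proof of Theorems 5.2 and 6.2.** The system is bounded, so the search in step 2 with $k=0$ finds a $0$-ample set $D$. Let $L(s)=\mathrm{val}(s)$ for deterministic services, and $L(s)=\mathrm{adom}(\mathrm{db}(s))$ for nondeterministic ones. Define

$$\mathcal B=\{(s,\ \pi|_{L(s)},\ \pi s): s\in\Sigma_D,\ \pi\text{ a renaming}\}.$$

This set relates the initial states of $\Upsilon_D$ and $\Upsilon$, and each of its maps restricts to an isomorphism of the two databases. Consider the triple given by $s$ and $\pi$.

- If $s\Rightarrow t$ in $\Upsilon_D$, then $\pi s\Rightarrow\pi t$ in $\Upsilon$. Put $\pi'=\pi$.
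- If $\pi s\Rightarrow u$ in $\Upsilon$, then $s\Rightarrow\pi^{-1}u$. Lemma B.2(a), with $A=\emptyset$, gives a renaming $\rho$ fixing $\mathrm{val}(s)$ such that $t=\rho\pi^{-1}u$ is a successor of $s$ in $\Upsilon_D$. Put $\pi'=\pi\rho^{-1}$, so that $\pi't=u$.

In both cases the matched successors form the triple $(t,\pi'|_{L(t)},\pi't)\in\mathcal B$, and $\pi'$ agrees with $\pi$ on $\mathrm{val}(s)\supseteq L(s)$. This proves Theorem 6.2.

For deterministic services, Lemma 2.1(a) and the equation $M'=M\cup\theta$ show by induction that $\mathrm{val}(I,M)=C_0\cup\mathrm{im}\,M$ in every reachable state. Since $M$ only grows, $L(s)\subseteq L(t)$. Hence $\pi'|_{L(t)}$ extends $\pi|_{L(s)}$, which proves Theorem 5.2. ∎
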